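# Error propagation in sequential network discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network linear discriminant analysis classifies a node with the help of its neighbours' labels. When the network grows and the training set does not, earlier outputs must replace these labels, and errors may propagate. This problem is studied in a growing two-class blockmodel with known parameters. Each arriving node leaves a record with $L$ possible values, which is never revised, and its links and predictors are then discarded. Rules with unrestricted access to all records are shown to do asymptotically no better than a local recursion. For Gaussian predictors, the optimal long-run misclassification rate is obtained in the limit of large mean degree $d$, with link contrasts of order $\sqrt d$, for all but countably many signal strengths. For two symmetric classes without predictors, the signal-to-noise ratio needed to stay above chance with binary records tends to $\pi/2$ as $d\to\infty$. With $L$ values and any fixed $d>1$, it is $1+\Theta(L^{-2})$. The latter law is also proved for recursive reconstruction on regular trees, which identifies the exponent in the accuracy–memory tradeoff of Jain, Koehler, Liu and Mossel.

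**Keywords:** Classification; Error propagation; Misclassification rate; Network data; Quantization

## 1. Introduction

Linear discriminant analysis (LDA) treats individuals as independent. When they are joined by a network, the classes of a node's neighbours carry further information. Cai et al. (2018) combined the two sources in network linear discriminant analysis (NLDA), a rule that needs no iteration. Their theory assumes that the labels of the neighbours are known.

This assumption cannot last on a growing platform. If the training set is fixed and the expected out-degree is bounded, a typical newcomer eventually follows no labelled node. The natural remedy is to reuse earlier outputs, as in collective classification (Neville and Jensen, 2000; McDowell et al., 2007). Every error then becomes an input to later decisions. One would like to know whether accuracy can be sustained, how high it can be, and how much must be stored about each node.

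Existing methods for growing networks keep the graph (Hajek and Sankagiri, 2019; Wu et al., 2021; Wang and Xu, 2026). Closer to our question is the transmission of one bit through noisy gates, on formulas (Evans and Schulman, 2003) and on random directed acyclic graphs (Makur et al., 2020; Briend et al., 2023). The constant $\pi/2$ is familiar there from majority gates with many inputs.

The closest earlier work concerns trees. The root label of a $d$-ary tree with edge correlation $\theta$ can be reconstructed if and only if $d\theta^2>1$ (Kesten and Stigum, 1966; Bleher et al., 1995). Evans et al. (2000) conjectured that recursive rules with a finite alphabet cannot reach this threshold. Jain et al. (2019) proved the conjecture. For alphabets of size $L$, they bounded the shortfall between two powers of $1/L$ without identifying the exponent.

This article makes three contributions. First, we reduce all sequential rules with unrevised records to a local recursion. The rules may read the whole table of records and use unlimited computation. Second, we solve the recursion for large degrees, which gives the optimal long-run error and a linear rule that attains it. Third, for symmetric classes and bounded degrees, we prove that the shortfall has exact order $L^{-2}$, both in networks and on regular trees.

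Section 2 gives the model, the reduction and the optimal error. Section 3 gives the thresholds, Section 4 treats trees, and Section 5 concludes. Proofs are in the Appendix.

## 2. Sequential network discriminant analysis

### 2.1. Model and notations

Nodes are numbered by arrival. The labels $Y_i\in\{0,1\}$ are independent, with $P(Y_i=k)=\pi_k\in(0,1)$. Given its label, the predictor $X_i$ is normal with a covariance common to both classes. Let $\Delta\ge0$ be the Mahalanobis distance between the class means. Write $a_{ij}=1$ if node $i$ follows node $j$, and assume

$$P(a_{n+1,j}=1\mid \text{labels})=\omega_{Y_{n+1}Y_j}/n,\qquad j\le n, \tag{1}$$

with constants $\omega_{kl}>0$. All links and predictors are independent given the labels. This is the sparsest regime of Cai et al. (2018), imposed on each newcomer's out-links at the current network size. The first $n_0\ge2\max\omega_{kl}$ nodes form the training set, and (1) applies for $n\ge n_0$.

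An *$L$-level rule*, $L\ge2$, keeps one *record* $Z_i$ for each node, with $Z_i=Y_i$ for $i\le n_0$. When node $n+1$ arrives, the rule sees the *table* $(Z_1,\dots,Z_n)$, the predictor $X_{n+1}$ and the links $\mathbf E_{n+1}=(a_{n+1,j})_{j\le n}$. It returns a prediction $\hat Y_{n+1}$ and a record $Z_{n+1}$ from an alphabet of size $L$. Both may be arbitrary functions of these inputs, of $n$, of the parameters and of fresh randomness. Nothing else is retained. Reusing predicted labels is the case $Z_i=\hat Y_i$.

Let $R_n=P(\hat Y_n\ne Y_n)$, and define

$$\underline R_L=\inf\liminf_{n\to\infty}R_n,\qquad \overline R_L=\inf\limsup_{n\to\infty}R_n .$$

Both infima are over $n_0$ and all $L$-level rules.

### 2.2. Reduction to local schemes

Put $\omega_k(p)=\omega_{k1}p+\omega_{k0}(1-p)$. For a law $\mu$ on $[0,1]$, draw $(Y,X)$ as above and a Poisson process on $[0,1]$ with intensity $\omega_Y(p)\mu(dp)$. Its points represent the class probabilities of the followed nodes. The posterior log odds of $Y=1$ are

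$$\delta^{LDA}(X)+\sum_{\text{points }p}\log\frac{\omega_1(p)}{\omega_0(p)}-\int(\omega_1-\omega_0)\,d\mu, \tag{2}$$

where $\delta^{LDA}$ denotes the log odds of LDA. This is the NLDA score with probabilities in place of labels. Let $T\mu$ be the law of the corresponding posterior probability.

An *$L$-level quantization* of a law $\nu$ is the law of $E(x\mid Z)$, where $x\sim\nu$ and $Z$ takes at most $L$ values. An *$(n_1,n,L)$-scheme* is a sequence of laws $\rho_1,\dots,\rho_n$, with averages $\mu_j=j^{-1}\sum_{i\le j}\rho_i$, such that

- $\rho_j$ is the law of $Y$ for $j\le n_1$;
- $\rho_{j+1}$ is an $L$-level quantization of $T\mu_j$ for $n_1\le j<n$.

Its risk is $e(T\mu_n)$, where $e(\nu)=\int\min(p,1-p)\,\nu(dp)$. Let $V(n_1,n,L)$ be the infimum of the risk over all such schemes.

**Theorem 1.** *Fix the parameters of (1) and $\delta\in(0,1)$, and let $L_n=o(n)$. Uniformly over $n_0\le\delta n$ and over rules whose first $n$ records each take at most $L_n$ values,*

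$$R_{n+1}\ge V(\lceil\delta n\rceil,n,L_n)-o(1).$$

**Remark 1.** A record need not describe its own node. It could encode facts about the followed nodes, or a hash of their identities. Theorem 1 says that such devices do not improve on local schemes, as long as the record length falls short of $\log_2n$ bits by a diverging amount.

### 2.3. The optimal misclassification rate

Let $\omega_{kl}=d+\sqrt d\,b_{kl}$ with fixed $b_{kl}$. On this scale the network contributes a bounded amount of information as $d\to\infty$. Define

$$\alpha=\sum_l\pi_l(b_{1l}-b_{0l}),\qquad \beta=b_{11}-b_{10}-b_{01}+b_{00},\qquad s_0=\Delta^2+\alpha^2 .$$

Consider the scalar problem of observing $\xi\sim N(\sqrt s\,(Y-\pi_1),1)$. Let $\nu_s$ be the law of its posterior probability. Then $\mathcal R(s)=e(\nu_s)$ is the error of LDA at squared distance $s$. Put

$$g_L(s)=\pi_0\pi_1-\inf_qE\{Y-q(\xi)\}^2,$$

where $q$ takes at most $L$ values. Equivalently, $g_L(s)$ is the supremum of the variances of the $L$-level quantizations of $\nu_s$. With $v\in[0,\pi_0\pi_1]$ and $\sup\emptyset=0$, let

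$$v^+=\max\{v:g_L(s_0+\beta^2v)\ge v\},\qquad v^-=\sup\{v:g_L(s_0+\beta^2v)>v\}.$$

**Theorem 2.** *For every fixed $L\ge2$,*

$$\mathcal R(s_0+\beta^2v^+)\le\liminf_{d\to\infty}\underline R_L\le\limsup_{d\to\infty}\overline R_L\le\mathcal R(s_0+\beta^2v^-).$$

*Given $\pi_1$, $s_0$ and $L$, the two ends are equal for all but countably many $\beta$.*

**Remark 2.** The three sources of information add in squared distance. The predictors give $\Delta^2$, the out-degree gives $\alpha^2$, and the records give $\beta^2v^\pm$. True labels would give $\beta^2\pi_0\pi_1$. The matrix $(b_{kl})$ is arbitrary, so homophily, heterophily and core–periphery networks are all covered.

**Remark 3.** The binary record behind $g_2$ is generally not the Bayes prediction. If $\pi_0\ne\pi_1$ and $s$ is small, that prediction is constant outside an event of probability $e^{-c/s}$, whereas $g_2(s)$ is of order $s$.

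## 3. Thresholds in sparse networks

We now ask when the information in the training set is lost altogether. Consider the *symmetric model*

$$\pi_0=\pi_1=\tfrac12,\quad\Delta=0,\quad\omega_{00}=\omega_{11}=d(1+\theta),\quad\omega_{01}=\omega_{10}=d(1-\theta),$$

with $0<|\theta|<1$ and signal-to-noise ratio $\lambda=d\theta^2$. We say that classification *collapses* if $R_n\to1/2$ for every $n_0$ and every rule. It is *sustainable* if $\overline R_L<1/2$.

For a standard normal $G$, let $\kappa_L=1-\min_qE\{G-q(G)\}^2$, where $q$ takes at most $L$ values. In particular, $\kappa_2=2/\pi$.

**Theorem 3.** *The following hold in the symmetric model.*

(a) *For every $d>1$ there are $c_d,C_d>0$ such that, for all $L\ge2$, classification collapses if $\lambda\le1+c_dL^{-2}$ and is sustainable if $\lambda\ge1+C_dL^{-2}$.*

(b) *Fix $L$ and $\lambda$. For all sufficiently large $d$, classification collapses if $\lambda\kappa_L<1$ and is sustainable if $\lambda\kappa_L>1$. For $L=2$, the sustaining rule can use its predictions as records.*

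(c) *If $\lambda\le1$, classification collapses even when the first $n$ records may each take $L_n=o(n)$ values.*

**Remark 4.** By (a), the number of bits that must be stored per node is

$$\tfrac12\log_2\frac1{\lambda-1}+O_d(1)\qquad\text{as }\lambda\downarrow1 .$$

By (b) and the tables of Max (1960), the large-degree thresholds for two, three and four levels are about $1.571$, $1.235$ and $1.133$.

## 4. Recursive reconstruction on trees

Take a $d$-ary tree of depth $h$ with a uniform root label in $\{\pm1\}$. Each child independently copies its parent's label with probability $(1+\theta)/2$ and reverses it otherwise, where $0<|\theta|<1$. Leaves send their labels upward. Every other vertex sends one of $L$ messages, chosen as a function of its children's messages. The function may depend on the vertex and on private randomness. The root label is guessed from the root's message.

**Theorem 4.** *For every integer $d\ge2$ there are $c_d,C_d>0$ such that the following hold for all $L\ge2$ and $h\ge1$.*

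(a) *If $d\theta^2\le1+c_dL^{-2}$, every such rule succeeds with probability at most $1/2+\exp\{-c_dh/(2L^2)\}$.*

(b) *If $d\theta^2\ge1+C_dL^{-2}$, some such rule succeeds with probability at least $1/2+1/(8L^2)$.*

**Remark 5.** As in Jain et al. (2019), we represent messages by posterior means, control their fourth moments, and compare with a linear recursion in Wasserstein distance. A central limit argument would then accumulate the quantization errors of about $\log L$ generations. We instead expand the root message along one line of descent, where the errors are summable. This gives the exact order with no logarithmic loss.

## 5. Concluding remarks

For two classes and unrevised records, access to the whole table does not improve on local schemes. In the symmetric model with large degree, keeping a label instead of a fine score raises the required signal-to-noise ratio by the factor $\pi/2$.

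Several questions remain. The constants in Theorems 3(a) and 4 are not matched. In Theorem 2 the network size tends to infinity before the degree, and the exceptional values of $\beta$ are not resolved. Finally, the lower bounds do not cover rules that revise old records or keep the links.

## Appendix

Throughout, $W$ and $W_2$ are the Wasserstein distances of orders one and two. The positive constants $c$ and $C$ may change from line to line.

### A.1. Technical lemmas

In A.1 and A.2, constants depend only on the parameters of the model.

**Lemma 1.** *Fix $k$. Let $U\in\{0,1\}^j$ be random with $j\ge2\max\omega_{kl}$, and put $D=\mathrm{KL}(\mathrm{law}(U)\,\|\bigotimes_i\mathrm{Ber}(p_i))$. Given $U$, let $A_1,\dots,A_j$ be independent with $A_i\sim\mathrm{Ber}(\omega_{kU_i}/j)$.*

(a) *We have $\mathrm{KL}(\mathrm{law}(A)\,\|\bigotimes_i\mathrm{Ber}(\omega_k(p_i)/j))\le CD/j$.*

(b) *If $Z$ is a randomized function of $A$ with at most $L$ values, then $I(U;Z)\le CD/j+o(1)$, uniformly as $L/j\to0$.*

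**Proof.** Suppose that $A_i$ and a variable $O$ are independent given $U_i$. Bounding relative entropy by the chi-square divergence and then using Pinsker's inequality gives, for every $p$,

$$\mathrm{KL}\big(\mathrm{law}(A_i\mid O)\,\|\,\mathrm{Ber}(\omega_k(p)/j)\big)\le\frac Cj\,\mathrm{KL}\big(\mathrm{law}(U_i\mid O)\,\|\,\mathrm{Ber}(p)\big). \tag{3}$$

For (a), take $O=A_{<i}$ and $p=p_i$. By convexity, the expected right side can only increase when $A_{<i}$ is replaced by $U_{<i}$. Sum over $i$ and use the chain rule.

For (b), take $N=\lceil\sqrt{Lj}\rceil$ copies $(A^r,Z^r)$ that are independent given $U$. The histogram of $Z^1,\dots,Z^N$ is sufficient for $U$ and has at most $\binom{N+L}{L}$ values. The terms $I(U;Z^r\mid Z^{<r})$ are nonincreasing in $r$. Hence

$$I(U;Z)=I(U;Z^N\mid Z^{<N})+I(Z^N;Z^{<N})\le\frac LN\log\frac{e(N+L)}{L}+I(A^N;A^{<N}).$$

Let $B_i=(A_i^1,\dots,A_i^N)$. Apply the chain rule to the last term. Then apply (3) with $p=P(U_i=1)$ and with $O$ consisting of all bits other than $A_i^N$. This gives

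$$I(A^N;A^{<N})\le\frac Cj\sum_iI(U_i;B)\le\frac Cj\sum_i\{I(U_i;B_i)+I(U_i;B_{-i})\}.$$

Here $I(U_i;B_i)\le CN/j$.

Let $S_u$ be an independent random set containing each index with probability $u$. If $N/j$ is small, then $B_i=0$ with probability at least $1/2$ under either value of $U_i$. Thus $B_{-i}$ can be simulated from the coordinates of $U$ in $S_{1/2}\setminus\{i\}$. The chain rule in a random order, as in the area theorem of coding theory (Méasson et al., 2008), gives

$$\int_0^1\sum_iI(U_i;U_{S_u\setminus\{i\}}\mid S_u)\,du=\sum_i\mathrm{Ent}(U_i)-\mathrm{Ent}(U)\le D,$$

where Ent is Shannon entropy. The integrand is nondecreasing, so $\sum_iI(U_i;B_{-i})\le2D$. Since $L/N\to0$ and $N/j\to0$, (b) follows. ∎

**Lemma 2.**

(a) *$W(T\mu,T\mu')\le CW(\mu,\mu')$.*

(b) *If $\rho$ is an $L$-level quantization of $\nu$, then every $\nu'$ has an $L$-level quantization $\rho'$ with $W(\rho,\rho')\le W(\nu,\nu')$.*

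(c) *If two joint laws of a binary label and an observation are within $\eta$ in total variation, the laws of their posterior probabilities are within $5\eta$ in $W$.*

**Proof.** (a) Let $\Gamma$ be an optimal coupling of $\mu$ and $\mu'$. Poisson processes with intensities $\omega_Y(p)\Gamma(dp,dp')$ and $\omega_Y(p')\Gamma(dp,dp')$ can be made equal except with probability $CW(\mu,\mu')$. When they are equal, the scores (2) differ by at most $C\sum|p-p'|+CW(\mu,\mu')$.

(b) Couple $x'\sim\nu'$ optimally with $x$, and let $\rho'$ be the law of $E(x'\mid Z)$.

(c) Let $P,P'$ be the laws of the observation and $x,x'$ the posterior probabilities. Both $P-P'$ and $xP-x'P'$ have $L^1$ norm at most $2\eta$, so $\int|x-x'|\,dP\le4\eta$. The laws of $x'$ under $P$ and $P'$ are within $\eta$. ∎

**Lemma 3.**

(a) *Let $(U_j)$ be adapted and bounded by a fixed constant, and fix $\eta>0$. With probability tending to one as $n_0\to\infty$,*

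$$\Big|\sum_{n_0<j\le n}\{U_j-E(U_j\mid\text{past})\}\Big|\le\eta n\quad\text{for all }n.$$

(b) *Let $v_j$ be the running average of a sequence in $[0,1]$. Suppose that, for $j\ge n_1$, term $j+1$ is at most $v_j-\eta$ whenever $v_j\ge v^*$. Then $v_n\le v^*+1/n_1$ once $\eta\log\{(n+1)/(n_1+1)\}>1$.*

**Proof.** For (a), use Azuma's inequality and sum over $n$. For (b), $v_j$ falls by at least $\eta/(j+1)$ while it is above $v^*$, and never rises by more than $1/(j+1)$. ∎

### A.2. Proof of Theorem 1

We show that the labels remain almost independent given the table, and then construct a scheme.

**Step 1.** Put $n_1=\lceil\delta n\rceil$. For $j\ge n_1$, let $\mathcal F_j$ be generated by $Y_1,\dots,Y_{n_1}$ and $Z_1,\dots,Z_j$. Set $p_i=Y_i$ for $i\le n_1$ and $p_i=P(Y_i=1\mid\mathcal F_i)$ for $i>n_1$. Define

$$D_j=E\,\mathrm{KL}\Big(\mathrm{law}(Y_{\le j}\mid\mathcal F_j)\,\Big\|\bigotimes_{i\le j}\mathrm{Ber}(p_i)\Big)=\sum_{n_1<i\le j}\mathrm{Ent}(Y_i\mid\mathcal F_i)-\mathrm{Ent}(Y_{\le j}\mid\mathcal F_j).$$

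Then $D_{n_1}=0$. Since $Y_{j+1}$ is independent of the past,

$$D_{j+1}-D_j=I(Y_{\le j};Z_{j+1}\mid\mathcal F_j,Y_{j+1}).$$

Apply Lemma 1(b) conditionally on $\mathcal F_j$ and $Y_{j+1}$, treating $X_{j+1}$ as randomization. We obtain $D_{j+1}\le(1+C/j)D_j+o(1)$. Because $\prod_{n_1\le j<n}(1+C/j)$ is bounded, $\max_{j\le n}D_j=o(n)$.

**Step 2.** Let $x_{j+1}=P(Y_{j+1}=1\mid\mathcal F_j,X_{j+1},\mathbf E_{j+1})$. Let $\nu^\circ_{j+1}$ and $\rho^\circ_{j+1}$ be the conditional laws of $x_{j+1}$ and $p_{j+1}$ given $\mathcal F_j$. Since $p_{j+1}=E(x_{j+1}\mid\mathcal F_j,Z_{j+1})$, the second is an $L_n$-level quantization of the first.

Let $\hat\mu_j$ be the empirical law of $p_1,\dots,p_j$. If, given $\mathcal F_j$ and $Y_{j+1}=k$, the links were independent Poisson variables with means $\omega_k(p_i)/j$, the posterior law would be $T\hat\mu_j$. By Lemma 1(a) and Pinsker's inequality, this replacement costs $O(\sqrt{D_j/j}+1/j)$ in expected total variation. Lemma 2(c) gives $EW(\nu^\circ_{j+1},T\hat\mu_j)=o(1)$.

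Let $\rho_i^\circ$ be the law of $Y$ for $i\le n_1$, and put $\mu^\circ_j=j^{-1}\sum_{i\le j}\rho^\circ_i$. At each point, the distribution functions of $\hat\mu_j$ and $\mu^\circ_j$ differ by an average of $j$ bounded martingale differences. Thus $EW(\hat\mu_j,\mu^\circ_j)\le j^{-1/2}$. By Lemma 2(a), the variables

$$\eta_j=W(\nu^\circ_{j+1},T\mu^\circ_j)$$

have mean $o(1)$, uniformly in $n_1\le j\le n$.

**Step 3.** Fix a realization. Construct a scheme recursively, using Lemma 2(b) to transfer $\rho^\circ_{j+1}$ to a quantization $\rho_{j+1}$ of $T\mu_j$. The sums $S_j=\sum_{i\le j}W(\rho_i,\rho^\circ_i)$ satisfy $S_{n_1}=0$ and $S_{j+1}\le(1+C/j)S_j+\eta_j$. Consequently

$$e(\nu^\circ_{n+1})\ge V(n_1,n,L_n)-\eta_n-\frac{C_\delta}{n}\sum_{n_1\le j<n}\eta_j .$$

Take expectations and use $R_{n+1}\ge Ee(\nu^\circ_{n+1})$. ∎

### A.3. Proof of Theorem 2

The function $g_L$ is continuous by Lemma 2(b), and $\mathcal R$ is continuous and nonincreasing.

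**Step 1 (lower bound).** Every law in a scheme has mean $\pi_1$. Let $\mu$ be such a law, with variance $v$. Note that

$$\omega_1(p)-\omega_0(p)=\sqrt d\,\{\alpha+\beta(p-\pi_1)\}.$$

Given $Y=k$, the network part of (2) is a shifted compound Poisson variable with jumps $O(d^{-1/2})$. Up to errors $O(d^{-1/2})$, its variance is $\alpha^2+\beta^2v$ and its mean is $(k-\frac12)(\alpha^2+\beta^2v)$. The LDA part is independent and normal, with variance $\Delta^2$ and mean $\log(\pi_1/\pi_0)+(k-\frac12)\Delta^2$. By the central limit theorem,

$$W(T\mu,\nu_{s_0+\beta^2v})\to0\quad\text{as }d\to\infty,\text{ uniformly in }\mu. \tag{4}$$

In a scheme, $v_j=\mathrm{var}(\mu_j)$ is the running average of $\mathrm{var}(\rho_j)$. By (4) and Lemma 2(b),

$$\mathrm{var}(\rho_{j+1})\le g_L(s_0+\beta^2v_j)+o_d(1).$$

Fix $\zeta>0$. For $v\ge v^++\zeta$, the function $g_L(s_0+\beta^2v)-v$ is bounded above by a negative constant. Lemma 3(b) therefore gives $v_n\le v^++2\zeta$ for large $d$, small $\delta$ and large $n$. Apply (4) and Theorem 1, and let $\zeta\to0$.

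**Step 2 (the rule).** Suppose $v^->0$. Take $v>0$ with $g_L(s)>v$, where $s=s_0+\beta^2v$. There are $\zeta>0$ and an $L$-valued $q$ such that, in the scalar problem,

$$E\{Y-q(\xi)\}^2\le\pi_0\pi_1-v-3\zeta .$$

We may take $q$ nondecreasing with values in $[0,1]$, by rounding the posterior probability to the nearest of $L$ values.

Each record stands for a number $z_j\in[0,1]$, with $z_j=Y_j$ on the training set. Let $\bar z$ and $s_z$ be the mean and standard deviation of $z_1,\dots,z_n$, and put $t_j=(z_j-\bar z)/s_z$, or $t_j=0$ if $s_z=0$. For the newcomer, let $\xi_0\sim N(\Delta(Y-\pi_1),1)$ be the standardized LDA score, and put

$$\xi_1=\frac{\sum_ja_{n+1,j}-d}{\sqrt d}-\sum_{k,l}\pi_k\pi_lb_{kl},\qquad U=\frac1{\sqrt d}\sum_ja_{n+1,j}t_j .$$

The rule computes

$$\hat\xi=\{\Delta\xi_0+\alpha\xi_1+\beta\sqrt v\,(U-\hat U)\}/\sqrt s .$$

It records $q(\hat\xi)$ and predicts by applying the scalar Bayes rule to $\hat\xi$.

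The centring term $\hat U$ is read from the table. Fix $\eta>0$ and take $n_0$ to be a cube. For each integer $r\ge n_0^{1/3}$, call the nodes $r^3+1,\dots,r^3+r$ a block of *probes*. A probe clips its $U$ to $\tilde U\in[-1/\eta,1/\eta]$ and records a Bernoulli variable of mean $(1+\eta\tilde U)/2$. Its value $z_j$ is taken to be $\pi_1$. If the latest complete block has average record $\bar Z$, set $\hat U=(2\bar Z-1)/\eta$. Before the first block is complete, set $\hat U=0$.

**Step 3 (stability).** We show by induction that

$$n^{-1}\sum_{j\le n}(Y_j-z_j)^2\le\pi_0\pi_1-v-\zeta\quad\text{for all }n\ge n_0. \tag{5}$$

We work on the event where the following three statements hold. By Azuma's inequality, its probability tends to one as $n_0\to\infty$.

- The class proportions stay within $\eta$ of their means for all $n\ge n_0$.
- Lemma 3(a) holds for $(Y_j-z_j)^2$.
- Each $\hat U$ is within $\eta$ of the block average of $E(\tilde U\mid\text{past})$.

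Here the past includes the true labels.

Assume (5) up to time $n$, and put $c_n=n^{-1}\sum_jt_jY_j\le1/2$. The left side of (5) is at least the empirical variance of the labels minus $2c_ns_z-s_z^2$. Hence $2c_ns_z-s_z^2\ge v$ if $\eta\le\zeta$. It follows that $c_n\ge\sqrt v$, $s_z\ge v$ and $|t_j|\le1/v$.

Given the past and $Y_{n+1}=k$, the mean of $U$ is $(b_{k1}-b_{k0})c_n$. Its second moment is bounded, so clipping changes its mean by $O(\eta)$. Since the start of the latest complete block, $c_n$ has changed by $O(n^{-1/3})$. Thus $U-\hat U$ has conditional mean $\beta c_n(k-\pi_1)+O(\eta)$ when $n_0$ is large.

The conditional covariance of $(\xi_1,U)$ is the identity up to $O(d^{-1/2}+d/n)$. By the Berry–Esseen theorem, the conditional distribution function of $\hat\xi$ is within $O(\eta+d^{-1/2}+d/n)$ of that of

$$N(\gamma_n(k-\pi_1),1),\qquad\gamma_n=(s_0+\beta^2\sqrt v\,c_n)/\sqrt s\ge\sqrt s .$$

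Increasing $\gamma_n$ moves class 1 upward and class 0 downward. It therefore increases neither the squared error of $q$ nor the misclassification probability.

Choose $\eta$ small, then $d$ large, then $n_0$ large. Each new node that is not a probe then has conditional squared error at most $\pi_0\pi_1-v-2\zeta$. Training nodes have error zero, and probes form a fraction $O(n^{-1/3})$ of the nodes. Lemma 3(a) now gives (5) at time $n+1$.

The normal approximation also yields $\limsup_d\overline R_L\le\mathcal R(s)+O(\eta)$. Let $\eta\to0$ and $v\to v^-$. If $v^-=0$, apply the scalar Bayes rule to $(\Delta\xi_0+\alpha\xi_1)/\sqrt{s_0}$, or predict the larger class when $s_0=0$.

**Step 4 (exceptional values).** Let $\beta'^2>\beta^2$ and $v^+(\beta)>0$. Then $v=\beta^2v^+(\beta)/\beta'^2$ satisfies $g_L(s_0+\beta'^2v)>v$. Hence $\beta'^2v^-(\beta')\ge\beta^2v^+(\beta)$. The intervals $(\beta^2v^-,\beta^2v^+)$ are therefore disjoint for distinct $\beta^2$, and only countably many are nonempty. ∎

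### A.4. Proof of collapse in Theorems 3 and 4

From now on, labels are coded as $\pm1$ and a posterior is described by its mean $y\in[-1,1]$. We treat two settings together. Each has a finite set of *types* $t$, with heights $h(t)$ and centred laws $\rho_t$.

- **Network.** Take an $(n_1,n,L)$-scheme, and let $\rho_{n+1}$ be the quantization of $T\mu_n$ by its sign. The types are $1,\dots,n+1$, with $h(t)=\log(t/n_1)$. A type $t>n_1$ has a Poisson$(d)$ number of children, with independent uniform types in $\{1,\dots,t-1\}$.
- **Tree.** The types are the vertices, and $h(t)$ is the distance to the leaves. The law $\rho_t$ is that of the posterior mean of the label at $t$ given its message. Children are listed in random order.

A type with $h(t)\le0$ is a *leaf*, and its law is uniform on $\{\pm1\}$. For bookkeeping, give a leaf the usual number of children, all of its own type.

Let $N$ be the number of children and $f$ its generating function. Let $K(t,\cdot)$ be the law of a child's type. For $0<\tau<1$,

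$$Ke^{-\tau h}\le(1-\tau)^{-1}e^{-\tau h}. \tag{6}$$

On trees this holds because $e^\tau\le(1-\tau)^{-1}$. In networks it follows from $j^{-1}\sum_{i\le j}\{i/(j+1)\}^{-\tau}\le\int_0^1u^{-\tau}du$, which is Jensen's inequality for uniform order statistics.

Define

$$H(t)=\int(1-\sqrt{1-y^2})\,d\rho_t,\qquad M(t)=\int y^4\,d\rho_t .$$

The variance of $\rho_t$ lies between $H(t)$ and $2H(t)$.

**Lemma 4.** *We have $H(t)\le e^{-\varepsilon h(t)}$ for all $t$ in each of the following cases.*

(a) *In either setting, $d>1$, $\varepsilon=c_dL^{-2}$ and $\lambda\le1+\varepsilon$, where $c_d>0$ is sufficiently small.*

(b) *In the network setting, $L$, $\lambda$ and $\varepsilon\in(0,1/4)$ are fixed, $\lambda\kappa_L<1-\varepsilon$, and $d$ is sufficiently large.*

**Proof.** Suppose the conclusion fails. Then a maximizer $o$ of $He^{\varepsilon h}$ is not a leaf. Put

$$\sigma^2=H(o)>0,\qquad w(t)=e^{\varepsilon\{h(o)-h(t)\}},\qquad E_jF=K^jF(o).$$

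We have $H\le\sigma^2w$ everywhere and $w\ge1$ on descendants of $o$. By (6), $Kw\le w/(1-\varepsilon)$ and $Kw^2\le w^2/(1-2\varepsilon)$.

Steps 1–4 prove (a). There, constants depend only on $d$, and $\varepsilon$ is as small as needed because $\varepsilon\le c_d/4$. Step 5 proves (b).

**Step 1 (the quantization loss is small).** Given the types $t_1,\dots,t_N$ of the children of $t$, draw independent $y_i\sim\rho_{t_i}$. Put $z_i=\theta y_i$ and

$$\Pi_\pm=\prod_i(1\pm z_i),\qquad\Pi=\frac{\Pi_++\Pi_-}2,\qquad x=\frac{\Pi_+-\Pi_-}{2\Pi}=\tanh\sum_i\operatorname{artanh}z_i .$$

By Bayes' formula, the posterior mean given the children's messages has the law $\nu_t$ of $x$ under the weight $\Pi$.

If $t$ is not a leaf, $\rho_t$ is a quantization of $\nu_t$. Let $\ell(t)$ be its mean squared error, and set $\ell=0$ at leaves. The function $\psi(y)=1-\sqrt{1-y^2}$ satisfies $\psi''\ge1$ and $\psi(\theta y)\le\theta^2\psi(y)$. Therefore, away from leaves,

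$$H(t)+\frac{\ell(t)}2\le\int\psi\,d\nu_t=1-E\prod_i\sqrt{1-z_i^2}\le1-E\prod_i\{1-\theta^2H(t_i)\}\le\lambda KH(t). \tag{7}$$

Let $u=\min\{1,\sigma^2/(1-\varepsilon)\}$. In networks $KH(o)\le u$, and on trees every child of $o$ has $H\le u$. In both cases (7) gives

$$\sigma^2\le1-f(1-\theta^2u)\le\frac{\lambda\sigma^2}{1-\varepsilon}-c\theta^4\sigma^4 .$$

Hence $|\lambda-1|\le\varepsilon$ and $\sigma^2\le C\varepsilon$. In particular, $|\theta|$ is close to $d^{-1/2}$.

The inequality $H+\ell/2\le(1+\varepsilon)KH$ holds at all types. Iterate it from $o$ and use $E_jH\le\sigma^2E_jw\le\sigma^2(1-\varepsilon)^{-j}$. For $j\le1/\varepsilon$, this gives

$$E_j\ell\le C(j+1)\varepsilon\sigma^2,\qquad E_j(w-1)+E_j(w-H/\sigma^2)\le Cj\varepsilon. \tag{8}$$

**Step 2 (linearization).** Put $S=\sum_iz_i$ and $S^*=\sum_i|z_i|$, so that $|x|\le S^*$. Separating the largest $|z_i|$ from the others shows that, for every $\eta>0$,

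$$(S^*)^4\le(1+\eta)\sum_iz_i^4+C_\eta N^4\sum_{i\ne i'}z_i^2z_{i'}^2 .$$

Multiply by $\Pi$ and take expectations. Since the $z_i$ are centred, integrating out the other children leaves weight $1$ on a single child and weight at most $2$ on a pair. By Jensen's inequality, away from leaves,

$$M\le(1+\eta)d\theta^4KM+C_\eta K(H^2). \tag{9}$$

At leaves, $M=H^2=1$. As $d\theta^4=\lambda^2/d$, we can arrange that $(1+\eta)d\theta^4/(1-2\varepsilon)\le1-c$. Maximizing $M/w^2$ over types then gives

$$M\le C\sigma^4w^2. \tag{10}$$

Expanding the products gives $|\Pi-1|\le2^N(S^*)^2$ and $|x-S|\le2^{N+1}(S^*)^2$. We also use $W_2^2(\mu,\mu')\le2\int y^2\,d|\mu-\mu'|$ (Villani, 2009, Theorem 6.15). These bounds yield

$$W_2^2(\nu_t,\mathrm{law}(S))\le CE\{4^N(S^*)^4\}\le C\,KM(t).$$

Thus $y\sim\rho_t$ can be coupled with $S$ so that

$$\Lambda(t):=\sigma^{-2}E(y-S)^2\le2\sigma^{-2}\ell(t)+C\sigma^2w(t)^2 .$$

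This bound holds at leaves too, since $\sigma^2w\ge1$ there. From (8) and $\sigma^2\le C\varepsilon$,

$$E_j\Lambda\le C(j+1)\varepsilon,\qquad j\le1/\varepsilon. \tag{11}$$

In Steps 3 and 4, all variables $y$ and $S$ are divided by $\sigma$.

**Step 3 (characteristic functions).** Let $\varphi_t$ be the characteristic function of the rescaled $\rho_t$. Define

$$a_r(t)=\sup\{|\varphi_t(u)|:u_0|\theta|^{-r}\le|u|\le u_0|\theta|^{-r-1}\},$$

where $u_0$ is a small constant.

Suppose that $w(t)\le2$ and $H(t)\ge\sigma^2/2$. The rescaled law is then centred, with variance at least $1/2$ and bounded fourth moment. Taylor's formula gives $a_0(t)\le q_0$ for a constant $q_0\in(1/d,1)$. By (8), these two conditions fail with $K^j(o,\cdot)$-probability at most $Cj\varepsilon$.

The characteristic function of $S$ at $u$ has modulus at most $K\{f(|\varphi_\cdot(\theta u)|)\}(t)$. This follows from Jensen's inequality in networks and from the arithmetic–geometric mean inequality on trees. Hence

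$$a_{r+1}\le K(f\circ a_r)+C|\theta|^{-r}\sqrt\Lambda .$$

Put $q_{r+1}=f(q_r)$. Since $f(1/d)<1/d$, the $q_r$ decrease to a limit below $1/d$. By convexity of $f$, the excess $b_r=(a_r-q_r)_+/(1-q_r)$ satisfies

$$b_{r+1}\le Kb_r+C|\theta|^{-r}\sqrt\Lambda .$$

By (11), $E_jb_r\le C|\theta|^{-r}\sqrt{(j+r)\varepsilon}$ whenever $j+r\le1/\varepsilon$.

Let $k=O(\log(1/\varepsilon))$ be the least integer with $|\theta|^k\le\sqrt\varepsilon$. Choose a constant $r_0$ with $q_{r_0}<1/d$. Apply Markov's inequality to all $r\ge r_0$ with $|\theta|^{-r}\le\varepsilon^{-2/5}$. For each $j\le k$, outside a set of types of $K^j(o,\cdot)$-probability at most $\varepsilon^{1/11}$, we obtain

$$|\varphi_t(u)|\le1/d\quad\text{whenever }C\le|u|\le c\varepsilon^{-2/5}. \tag{12}$$

Fix $c_1\in(0,1/d)$ with $f(1/d+c_1)\le1/d$. Call $t$ *good* if its child's type violates (12) with probability at most $c_1$. For $j<k$, the types that are not good have $K^j(o,\cdot)$-probability at most $C\varepsilon^{1/11}$.

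**Step 4 (one line of descent).** Generate $k$ generations from $o$, and give each vertex in generation $k$ an independent value with the law of its type. Work upward. At each vertex compute $S$, and draw $y$ from its conditional law in the coupling of Step 2. Every vertex then has the law of its type.

We use the spinal change of measure of Lyons et al. (1995). Let $Q$ give weight $d^{-k}$ to each choice of a vertex in generation $k$. The path to the chosen vertex is the *spine*. The measure $Q$ has the following properties.

- The types on the spine form a Markov chain with kernel $K$.
- Given the spine, the subtrees hanging from it are independent and have their original laws. A spine vertex of type $t$ has a Poisson$(d)$ number of other children with types drawn from $K(t,\cdot)$, or, on trees, its remaining $d-1$ children.
- Given its type, the subtree at spine position $j$ has density $N_{k-j}/d^{k-j}$ with respect to its original law. Here $N_{k-j}$ counts its descendants in generation $k$. The second moment of this density is at most $d/(d-1)$.

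Let $y_j$ be the value at spine position $j$, and let $e_j$ be the difference $y-S$ there. Let $V_j$ be the sum of the values of its children off the spine. Then

$$y_0=G+\sum_{j<k}\theta^je_j,\qquad G=\sum_{j<k}\theta^{j+1}V_j+\theta^ky_k .$$

The Cauchy–Schwarz inequality and (11) give $E_Q|e_j|\le C\sqrt{(j+1)\varepsilon}$. Therefore

$$E_Q|y_0-G|\le C\sqrt\varepsilon. \tag{13}$$

With $Q$-probability at least $1-Ck\varepsilon^{1/11}\ge3/4$, the first $k$ spine types are good. Condition on such a spine. The terms of $G$ are independent. Moreover, each $V_j$ has a characteristic function of modulus at most $1/d$ on the range in (12). In networks the modulus is at most $f(1/d+c_1)$, and on trees all children of a good vertex satisfy (12).

For $1\le|u|\le\varepsilon^{-1/2}$, the number of $j<k$ for which $\theta^{j+1}u$ lies in that range is at least

$$\frac45\,\frac{\log|u|}{\log(1/|\theta|)}-C .$$

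The ratio $\log d/\log(1/|\theta|)$ is close to $2$. Thus the conditional characteristic function of $G$ satisfies $|\varphi_G(u)|\le C|u|^{-3/2}$.

Esseen's inequality (Petrov, 1995, Chapter 1) states that $G$ falls in any interval of length $\tau$ with probability at most $C\tau\int_{-1/\tau}^{1/\tau}|\varphi_G|$. For $\tau=\sqrt\varepsilon$, this is at most $C\sqrt\varepsilon$.

However, $y_0$ takes at most $L$ values. By (13), $G$ lies within $C\sqrt\varepsilon$ of one of them with probability at least $1/2$. Consequently

$$\tfrac12\le\tfrac14+CL\sqrt\varepsilon=\tfrac14+C\sqrt{c_d},$$

which is false for small $c_d$. This proves (a).

**Step 5 (large degree).** Constants now depend only on $\lambda$, and $\theta\to0$ as $d\to\infty$. Given the label, $\sum_i\operatorname{artanh}z_i$ is compound Poisson. Its mean and variance are $O(KH)$, and its fourth cumulant is $O(KM/d)$. Hence (9) may be replaced by $M\le(C/d)KM+CK(H^2)$, and (10) holds uniformly for large $d$.

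Let $\mu$ be the mixture of the laws $\rho_t$ under $K(o,\cdot)$. For $\tau\in[-1,1]$, consider a Poisson process with intensity $d(1+\tau\theta y)\mu(dy)$. The endpoints correspond to the two labels. Let $P_\tau$ be the law of the output $Z$ of the quantizer at $o$, applied to this process.

The score is $S_\tau=\sum_i\theta y_i/(1+\tau\theta y_i)$. It is centred, its fourth cumulant is at most $C\sigma^4/d$, and

$$\mathrm{var}(S_\tau)\le\frac{2\lambda\sigma^2}{(1-\varepsilon)(1-|\theta|)} .$$

By the central limit theorem and the fourth moment bound, $S_\tau/\sigma$ is within $o_d(1)$ in $W_2$ of a centred normal variable with the same variance. This holds uniformly over $\tau$ and over schemes. The Fisher information of $P_\tau$ therefore satisfies

$$J_\tau=E\{E(S_\tau\mid Z)^2\}\le\kappa_L\mathrm{var}(S_\tau)+o_d(1)\sigma^2 .$$

The curve $\sqrt{P_\tau}$ has Euclidean speed $\sqrt{J_\tau}/2$. It follows that

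$$\sigma^2=\tfrac12\|\sqrt{P_1}-\sqrt{P_{-1}}\|^2\le\tfrac12\sup_\tau J_\tau\le\Big\{\frac{\lambda\kappa_L}{1-\varepsilon}+o_d(1)\Big\}\sigma^2 .$$

This is impossible for large $d$. ∎

The best guess from a posterior law $\rho_t$ succeeds with probability

$$\tfrac12+\tfrac12\int|y|\,d\rho_t\le\tfrac12+\sqrt{H(t)}.$$

Lemma 4(a) thus proves Theorem 4(a).

In networks, Lemma 4 and Theorem 1 give $\liminf R_n\ge1/2-\delta^{\varepsilon/2}$ for every $\delta$. The same holds for the reversed predictions, so $R_n\to1/2$. This proves collapse in Theorem 3(a) and (b).

For Theorem 3(c), let $v_j$ be the running average of $H(j)$. By (7), $H(j+1)\le1-e^{-v_j}$, whatever the number of levels. Lemma 3(b) makes $v_n$, and hence $H(n+1)$, arbitrarily small for small $\delta$ and large $n$. Theorem 1 again applies. ∎

### A.5. Proof of sustainability in Theorems 3 and 4

**Step 1 (large degree).** In the symmetric model, $s_0=0$ and $\beta^2=16\lambda$. Let $q^*$ attain $\kappa_L$, so that $E\{Gq^*(G)\}=Eq^*(G)^2=\kappa_L$ for standard normal $G$. Using $q=1/2+\sqrt s\,q^*/4$ in the definition of $g_L$ gives

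$$g_L(s)\ge\kappa_Ls/16+o(s)\quad\text{as }s\to0 .$$

If $\lambda\kappa_L>1$, then $v^->0$, and Theorem 2 gives sustainability for large $d$.

In this model the statistic $U$ of A.3 has mean zero given the past. We may therefore take $\hat U=0$ and omit the probes. For $L=2$, the function $q^*$ is a multiple of the sign, so the record is the prediction. This completes Theorem 3(b).

**Step 2 (rounding).** Fix $d>1$. Constants depend only on $d$. We may assume that $L$ exceeds any given constant, because $\lambda<d$ and a large $C_d$ makes the hypothesis void for smaller $L$.

Put $J=\lfloor L/2\rfloor$ and use the grid

$$\{\pm((1-i/J)^{-2}-1):0\le i<J\}.$$

It has at most $L$ points and extends beyond $[-L,L]$. Its gap around $s\in[-L,L]$ is at most $C(1+|s|)^{3/2}/L$.

Given a score $S$, clip it to $[-L,L]$ and round it at random, without bias, to an adjacent grid point $z$. Then $|z|\le2L$. With $B=1+ES^4$, Taylor's formula and Markov's inequality give

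$$|EYz-EYS|\le\frac B{L^3},\qquad|Ez^2-ES^2|\le\frac{CB}{L^2},\qquad Ez^4\le ES^4+\frac{CB}L. \tag{14}$$

**Step 3 (an invariant region).** Let $z_j=Y_j$ on the training set. Let $\bar z,m_1,m_2,m_4$ be the averages of $z_j,Y_jz_j,z_j^2,z_j^4$ over $j\le n$. The newcomer records the rounding $z$ of

$$S=\operatorname{sgn}(\theta)\,\frac{\sum_ja_{n+1,j}z_j-d\bar z}{\sqrt{dm_2}},$$

with $S=0$ if $m_2=0$. It predicts $+1$ with probability $1/2+z/(4L)$.

Put $r=m_1/\sqrt{m_2}\in[-1,1]$. Given the past and the newcomer's label $Y$, the score is a sum of independent terms with mean $\sqrt\lambda\,rY$ and variance at most $2$. Averaging over $Y$ gives

$$EYS=\sqrt\lambda\,r,\qquad1-\frac{2d}n\le ES^2\le1+\lambda r^2,\qquad ES^4\le d^{1/4}\frac{m_4}{dm_2^2}+C. \tag{15}$$

The last bound uses $(a+b)^4\le d^{1/4}a^4+Cb^4$ to separate the mean.

For a large constant $m^*$, consider the convex region

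$$m_2\ge d^{-1/4},\qquad m_4\le m^*,\qquad m_1\ge\frac{1+m_2}{2L}. \tag{16}$$

In this region $r\ge1/L$. Let $m_1',m_2',m_4'$ be the corresponding conditional moments of the new record. By (14) and (15),

$$m_4'\le(1+C/L)(d^{-1/4}m^*+C)\le m^*-1,$$

if $m^*$ and then $L$ are large. Also $m_2'\ge1-2d/n-C/L^2$, which exceeds $d^{-1/4}$ by a fixed margin for large $n_0$ and $L$. Finally,

$$m_1'-\frac{1+m_2'}{2L}\ge\sqrt\lambda\,r-\frac{2+\lambda r^2}{2L}-\frac C{L^3}\ge\frac{\sqrt\lambda-1}L-\frac C{L^3}.$$

The second inequality holds because the middle expression increases in $r\in[1/L,1]$. If $\lambda\ge1+C_dL^{-2}$ with $C_d$ large, the right side is at least $L^{-3}$.

Thus the conditional moments lie inside (16) by a fixed margin whenever the current averages satisfy (16). The initial point $(1,1,1)$ is also interior. By Lemma 3(a) and induction, (16) holds for all $n$ with probability tending to one as $n_0\to\infty$. While it holds, the conditional probability of a correct prediction is

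$$\frac12+\frac{m_1'}{4L}\ge\frac12+\frac1{8L^2}.$$

This completes Theorem 3(a).

**Step 4 (trees).** Use the same rounding with $S=\operatorname{sgn}(\theta)\sum_iz_i/\sqrt{dm_2}$, where the $z_i$ are the children's messages. Now $m_1,m_2,m_4$ are the population moments at the children's level.

Given the parent's label $Y$, the $z_i$ are independent. By symmetry, they have mean $\theta m_1Y$ and even moments $m_2$ and $m_4$. Hence (15) holds without the term $2d/n$. Step 3 shows that the moments satisfy (16) at every level. The same randomized guess at the root proves Theorem 4(b). ∎
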